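\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bG}{\mathbf G}
\newcommand{\tE}{\widetilde E}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Two Gaussian inequalities of Huang]{Elementary proofs of two nonsymmetric Gaussian inequalities of Huang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
C.-H. Huang proved that the variance of the maximum of $N$ independent standard Gaussians does not decrease when one pair is given a positive correlation and the other coordinates stay independent. The same paper shows that, for i.i.d. standard Gaussians, the logarithm of the partition function has nonpositive covariance with the product of two distinct Gibbs weights. We give short proofs of both results from Chebyshev's inequality for monotone functions of one variable. They need neither a smoothing of the maximum nor the Gaussian covariance representation. They also give a positive lower bound for the difference of the two variances, and allow the logarithm to be replaced by any nondecreasing function with finite expectation.
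\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be centered Gaussian vectors in $\mathbb R^N$ whose coordinates have variance one, and write $M_N(x)=\max_{1\le i\le N}x_i$. Huang \cite{Huang} raised the following question.

\begin{problem}\label{problem}
Which relations between the covariances of $X$ and $Y$ guarantee that $\Var(M_N(Y))\ge \Var(M_N(X))$?
\end{problem}

For the means, Slepian's inequality \cite{Slepian} gives an answer: raising the correlations makes the maximum stochastically smaller. This does not by itself compare the variances. Huang approaches Problem \ref{problem} through the partition function and the Gibbs weights
\[
S_N(x)=\sum_{k=1}^N e^{\beta x_k},\qquad p_i(x)=\frac{e^{\beta x_i}}{S_N(x)},\qquad \beta>0.
\]
If $M_N$ is replaced by $\beta^{-1}\log S_N$ and the two covariance matrices are interpolated, one is led to ask for the sign of $\Cov(\log S_N,p_ip_j)$. Here $\log S_N$ is convex and $p_ip_j$ is log-concave, but for $N\ge3$ neither is even. So Royen's correlation inequality \cite{Royen} does not apply, and Harg\'e's convex/log-concave inequality \cite{Harge} involves a shift. Among related comparisons, Leng, Zhuang and Hu \cite{LZH} study the dispersive order for equicorrelated Gaussians. Gu\'edon and Souli \cite{GS}, extending a theorem of Chevet, compare second moments of maxima after their linear parts are removed.

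We give new proofs of the two main results of \cite{Huang}, each in a somewhat stronger form. Throughout, $\bG=(G_1,\dots,G_N)$ has i.i.d. standard Gaussian coordinates.

\begin{theorem}\label{thm_iid}
Let $N\ge2$, $i\ne j$ and $\beta>0$. If $h:(0,\infty)\to\mathbb R$ is nondecreasing and $E|h(S_N(\bG))|<\infty$, then
\[
\Cov\big(h(S_N(\bG)),\,p_i(\bG)p_j(\bG)\big)\le0 .
\]
In particular, this holds for $h=\log$.
\end{theorem}

\begin{theorem}\label{thm_rho}
Let $N\ge2$. Let $Y$ be a centered Gaussian vector in $\mathbb R^N$ with unit variances, in which $\Cov(Y_1,Y_2)=\rho\in(0,1]$ and all other pairs are uncorrelated. Then
\[
\Var(M_N(Y))-\Var(M_N(\bG))\ \ge\ \big(EM_N(\bG)-EM_N(Y)\big)^2\ >\ 0 .
\]
\end{theorem}

At $\rho=1$ the first two coordinates of $Y$ coincide, which gives the following.

\begin{corollary}\label{cor_decreasing}
The variance of the maximum of $N$ i.i.d. standard Gaussians is strictly decreasing in $N\ge1$.
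\end{corollary}

These statements contain Theorems 1.3 and 1.4 and Corollary 1.5 of \cite{Huang}. The proofs given there are the only earlier proofs of the two theorems that we know. The first uses the Gaussian covariance representation, an integral over pairs of correlated copies of $\bG$. The second uses smoothing, interpolation and a limit $\beta\to\infty$ to reach a further correlation inequality. That inequality is then proved by smoothing again, applying the covariance representation, taking another limit and making two Gaussian regressions.

Our proofs are independent of each other and come down to monotonicity in one variable. For Theorem \ref{thm_iid} we weight the probability by $(p_1+p_2)^2$ and condition on $e^{\beta G_1}+e^{\beta G_2}$. For Theorem \ref{thm_rho} we observe that the difference of the two distribution functions is the density of a maximum of $N-1$ independent Gaussians, multiplied by a decreasing function of $|t|$.

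\begin{remark}
Several ingredients are borrowed. The coordinates $G_1\pm G_2$ and the use of exchangeability come from \cite{Huang}, where Chebyshev's inequality also appears in the case $N=2$. The passage from monotone likelihood ratios to the sign of a covariance is standard \cite{Lehmann}, and is an elementary case of the FKG inequality \cite{FKG}. Weighted measures are combined with FKG to prove other convex/log-concave covariance inequalities in \cite{BHS}. The skew-normal law \eqref{skew} of the maximum of two Gaussians is known, see \cite{Loperfido}, and \eqref{owen} is a form of classical identities of Plackett \cite{Plackett} and Owen \cite{Owen}. Everything that we use is proved below.
\end{remark}

Section 2 contains the proof of Theorem \ref{thm_iid} and Section 3 that of Theorem \ref{thm_rho}. Section 4 comments on the scope of the second argument.

\section{The correlation inequality for independent Gaussians}

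We begin with Chebyshev's inequality, the common tool of both proofs.

\begin{lemma}\label{cheb}
Let $\xi$ take values in an interval on which $f$ and $g$ are nondecreasing, and let $f(\xi)$, $g(\xi)$ and their product be integrable. Then
\[
E[f(\xi)g(\xi)]\ge Ef(\xi)\,Eg(\xi).
\]
The inequality is reversed if one of the two functions is nonincreasing instead.
\end{lemma}

\begin{proof}
Expand $E[(f(\xi)-f(\xi'))(g(\xi)-g(\xi'))]\ge0$, where $\xi'$ is an independent copy of $\xi$. For the last assertion, change the sign of the nonincreasing function.
\end{proof}

In particular, reweighting a law by a nondecreasing density can only raise the mean of a bounded nondecreasing function.

\begin{proof}[Proof of Theorem \ref{thm_iid}]
Take $i=1$, $j=2$ and omit the argument $\bG$. By truncation and dominated convergence we may assume that $h$ is bounded. Subtracting a constant, we may assume that $Eh(S_N)=0$. We have to show that
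\[
K:=E[p_1p_2\,h(S_N)]\le0 .
\]
Since $\sum_k p_k=1$, exchangeability gives $E[p_k\,h(S_N)]=0$ for every $k$. Therefore the weight
\[
w:=(p_1+p_2)^2=(p_1+p_2)-\sum_{k\ge3}(p_1+p_2)p_k
\]
satisfies, again by exchangeability,
\begin{equation}\label{exch}
E[w\,h(S_N)]=-2(N-2)K .
\end{equation}

Set
\[
U=\log\Big(2\cosh\frac{\beta(G_1-G_2)}2\Big),\qquad V=\log\big(e^{\beta G_1}+e^{\beta G_2}\big),\qquad C=\sum_{k\ge3}e^{\beta G_k}.
\]
The variables $U$, $C$ and $V-U=\beta(G_1+G_2)/2$ are independent, and the last is a centered Gaussian of variance $\beta^2/2$. Moreover,
\[
S_N=e^V+C,\qquad w=\frac{e^{2V}}{(e^V+C)^2},\qquad p_1p_2=e^{-2U}w .
\]
Let $\mu$ and $\nu$ be the laws of $U$ and $C$. Under the weighted probability given by $\tE[\,\cdot\,]=E[w\,\cdot\,]/Ew$, the law of $(U,V,C)$ is proportional to
\[
e^{-(v-u)^2/\beta^2}\,\frac{e^{2v}}{(e^v+c)^2}\ \mu(du)\,dv\,\nu(dc).
\]
Under this probability, $U$ and $C$ are thus conditionally independent given $V=v$, with laws
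\[
\mu_v(du)\propto e^{-(v-u)^2/\beta^2}\mu(du),\qquad \nu_v(dc)\propto (e^v+c)^{-2}\,\nu(dc).
\]
Replacing $v$ by $v'>v$ reweights these laws by constant multiples of
\[
e^{2(v'-v)u/\beta^2}\qquad\text{and}\qquad\Big(\frac{e^v+c}{e^{v'}+c}\Big)^2,
\]
which increase in $u$ and in $c$, respectively. Also, $h(e^v+c)$ is nondecreasing in both $v$ and $c$. By Lemma \ref{cheb},
\[
A(v):=\int e^{-2u}\,\mu_v(du)\qquad\text{and}\qquad B(v):=\int h(e^v+c)\,\nu_v(dc)
\]
are nonincreasing and nondecreasing, respectively. Conditional independence and Lemma \ref{cheb}, now applied to $V$, give
\[
\tE\big[e^{-2U}h(S_N)\big]=\tE[A(V)B(V)]\le \tE A(V)\,\tE B(V)=\kappa\,\tE h(S_N),
\]
where $\kappa=\tE e^{-2U}>0$. Multiplying by $Ew$ and using \eqref{exch}, we get $K\le-2(N-2)\kappa K$. Hence $K\le0$.
\end{proof}

\section{Comparing the variances of the maxima}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $F_Y$ and $F_{\bG}$ be the distribution functions of $M_N(Y)$ and $M_N(\bG)$, and put
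\[
m=EM_N(Y),\qquad T=\max(Y_2,\dots,Y_N),\qquad \lambda=\sqrt{\frac{1-\rho}{1+\rho}}\in[0,1).
\]
Then $ET\le m$. Since $Y_2,\dots,Y_N$ are independent, $T$ has density $f=(N-1)\varphi\,\Phi^{N-2}$.

\begin{proof}[Proof of Theorem \ref{thm_rho}]
We first compute $F_Y-F_{\bG}$. For $\rho<1$, the law of $Y_2$ given $Y_1=x$ is Gaussian with mean $\rho x$ and variance $1-\rho^2$, so $P(Y_2\le x\mid Y_1=x)=\Phi(\lambda x)$. By symmetry,
\begin{equation}\label{skew}
P(\max(Y_1,Y_2)\le t)=H(\lambda,t),\qquad\text{where}\quad H(a,t):=2\int_{-\infty}^t\varphi(x)\Phi(ax)\,dx .
\end{equation}
This also holds for $\rho=1$, when both sides equal $\Phi(t)$. The independent pair $(G_1,G_2)$ corresponds to $a=1$. Since
\begin{equation}\label{owen}
\frac{\partial H}{\partial a}(a,t)=2\int_{-\infty}^t x\,\varphi(x)\varphi(ax)\,dx=-\frac{2\varphi(t)\varphi(at)}{1+a^2},
\end{equation}
integrating over $a\in[\lambda,1]$ and multiplying by $\Phi(t)^{N-2}$ yields
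\begin{equation}\label{factor}
F_Y(t)-F_{\bG}(t)=f(t)\,g(|t|),\qquad\text{where}\quad g(s):=\frac2{N-1}\int_\lambda^1\frac{\varphi(as)}{1+a^2}\,da .
\end{equation}
The function $g$ is positive, bounded and decreasing on $[0,\infty)$.

Next, the ratio $\eta(s):=f(-s)/f(s)=(\Phi(-s)/\Phi(s))^{N-2}$ is nonincreasing and lies in $(0,1]$ for $s\ge0$. Hence
\[
E\big[T\,\big|\,|T|=s\big]=s\,\frac{1-\eta(s)}{1+\eta(s)}
\]
is nondecreasing in $s\ge 0$. Lemma \ref{cheb}, applied to $|T|$, gives
\begin{equation}\label{key}
E[T\,g(|T|)]\le ET\cdot Eg(|T|)\le m\,Eg(|T|).
\end{equation}

Finally we integrate by parts; there are no boundary terms because $F_Y-F_{\bG}=O(\varphi)$. By \eqref{factor} and \eqref{key},
\begin{align*}
\Var(M_N(Y))-E\big[(M_N(\bG)-m)^2\big]
&=\int_{\mathbb R}(t-m)^2\,d(F_Y-F_{\bG})(t)\\
&=2\int_{\mathbb R}(m-t)\,f(t)\,g(|t|)\,dt\\
&=2E[(m-T)\,g(|T|)]\ \ge\ 0 .
\end{align*}
This proves the theorem, since $E[(M_N(\bG)-m)^2]=\Var(M_N(\bG))+(EM_N(\bG)-m)^2$ and $EM_N(\bG)-m=\int_{\mathbb R}(F_Y-F_{\bG})\,dt>0$.
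\end{proof}

\section{Discussion}

The proof in Section 3 also compares two different correlations of the pair $(Y_1,Y_2)$. Given $-1<r<\rho\le1$, replace $\bG$ by the vector with correlation $r$ in that pair. The only change is that the upper limit of the integral in \eqref{factor} becomes $\sqrt{(1-r)/(1+r)}$. Thus, with the other coordinates independent and standard, $\Var(M_N(Y))$ is strictly increasing in $\rho$ on $(-1,1]$.

The law of the other coordinates is used at one essential point. It makes the factor $f$ in \eqref{factor} the density of a variable $T\le M_N(Y)$, and this gives the second inequality in \eqref{key}. That identification is no longer available when further pairs are correlated, and we make no claim about Problem \ref{problem} for general covariance matrices.

\end{document}
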